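# What the Spacings Are Worth in the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial likelihood uses the ranks of survival times and discards their spacings. We determine how much power the spacings can add to a one-sided test of no treatment effect, in a two-arm trial with fair-coin assignment and the same independent censoring in both arms. The number of events that the best tests lose through not knowing the baseline equals, to leading logarithmic order, the best attainable squared error in estimating the cumulative hazard at the observed times.

Without censoring, the log-rank test loses about $\log n$ events. Bounds on finitely many derivatives of the log hazard do not lower this in the minimax sense. If the shape of the hazard is known up to a relative error of order $S^s$, where $S$ is the survival function, the minimax loss falls to $(\log n)/(1+2s)$. Sharp constants are also obtained when the censoring survival function is comparable to a power of $S$. One exact test attains all these bounds without knowing $s$, and at no continuous baseline does it lose more than $o(\log n)$ events to the log-rank test. When the scale of the tail is also known, the score test from the Polya tree likelihood of Huang and Ghosh attains the bound with suitably chosen parameters. With quadratically growing parameters, their posterior can be inconsistent.

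*Key words:* Spacings; Deficiency; Log-rank test; Polya tree; Adaptation

## 1 Introduction

In the model of Cox (1972), a subject with covariate $x$ has cumulative hazard
$$\Lambda(t\mid x)=e^{\beta x}\Lambda(t), \tag{1.1}$$
with an unknown baseline $\Lambda$. Let the data be $(t_i,\delta_i,x_i)$, $i=1,\dots,n$, where $\delta_i=1$ marks an event. The partial likelihood score at $\beta=0$ is the log-rank statistic
$$\sum_{i=1}^n x_i\{\delta_i-\hat\Lambda(t_i)\}, \tag{1.2}$$
where $\hat\Lambda$ is the Nelson–Aalen estimator from the pooled sample. The times enter only through their order.

Huang and Ghosh (2018) argued that the distances between the ordered times should count as well. Using the data-dependent Polya tree of Muliere and Walker (1997), they obtained an explicit likelihood that involves these spacings. Their proposal raises three questions. Can spacings improve on (1.2) when the baseline is unknown? If so, by how much? Does a Polya tree achieve the improvement?

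A small calculation shows where to look. Suppose that $\beta=0$ and nothing is censored. The ordered values of $\Lambda(t_i)$ are exponential order statistics, and (1.2) replaces them by their means. The expected total squared error is $1+1/2+\dots+1/n$, and a spacing during which $k$ subjects are at risk contributes $1/k$. For $n=10{,}000$ the total is 9.8, of which the last 100 spacings contribute 5.2. What the ranks miss lies mostly in the right tail.

Kalbfleisch and Prentice (1973) justified the use of ranks by invariance. First-order efficiency was studied by Efron (1977) and Oakes (1977), and established in the semiparametric sense by Begun, Hall, Huang and Wellner (1983). Baer (2026) extends it to tied data. A gain from spacings must therefore be measured on a finer scale, for which we use the deficiency of Hodges and Lehmann (1970).

The closest earlier work is that of Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978). They compared rank tests with tests that know the underlying distribution, and found deficiencies governed by the summed variances of the ordered scores. For exponential scores this is the harmonic sum above; see also Kalbfleisch (1974). So the figure $\log n$ for uncensored ranks is classical in substance. These comparisons do not say how much of the loss can be recovered when the baseline ranges over an infinite-dimensional class. To our knowledge, sharp answers to that question have not been given. Table 1 summarizes ours in the uncensored case.

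**Table 1: Events lost relative to the best test with known baseline (no censoring, leading order)**

| Test | Knowledge of the baseline | Events lost |
|---|---|---|
| Best rank test | Any | $\log n$ |
| Minimax test | Log hazard has $k$ bounded derivatives | $\log n$ |
| Minimax test | Shape of hazard known to relative error $O(S^s)$ | $(\log n)/(1+2s)$ |
| Test of Section 3.3 with a Weibull pilot | Weibull, unknown parameters | $o(\log n)$ |

Section 2 defines the tests and their deficiency. Section 3 reduces testing to estimation of $\Lambda$, gives the minimax constants and constructs an adaptive test. Section 4 treats the Polya tree, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Randomization Tests and Deficiency

Subjects are independent, and $x_i=\pm1$ with equal probabilities. The survival time $T_i$ follows (1.1), where $S=e^{-\Lambda}$ is the survival function of a continuous distribution. The censoring time $C_i$ is independent of $(T_i,x_i)$, with $K(t)=\Pr(C_i\ge t)$. We observe $x_i$, $t_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$. Write $Z=(t_i,\delta_i)_{i\le n}$ for the pooled data.

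Unless stated otherwise, $E$ and $\Pr$ refer to $\beta=0$. Let $p=\Pr(\delta_1=1)$, and let $\mathcal P$ be the set of all pairs $(\Lambda,K)$ with $p\ge p_0$, for a fixed $p_0>0$.

Fix $\alpha\in(0,1)$ and $h>0$, and put $z=\Phi^{-1}(1-\alpha)$. We test $\beta=0$ against $\beta_n=h/\sqrt{np}$. Let $\Pi_n(\varphi)$ be the power of a test $\varphi$. Let $\Pi_n^*$ be the power of the level $\alpha$ Neyman–Pearson test that knows $(\Lambda,K)$. We define the *deficiency* of $\varphi$ at $(\Lambda,K)$ by
$$d_n(\varphi)=\frac{np}{\kappa}\{\Pi_n^*-\Pi_n(\varphi)\},\qquad \kappa=\frac h2\,\Phi'(h-z). \tag{2.1}$$
The limiting power is $\Phi(\beta_n\sqrt{np}-z)$, and its derivative with respect to the expected number of events $np$ is $\kappa/(np)$. Thus $d_n$ expresses a loss of power as a number of events.

An *estimator* is a vector $\tilde\Lambda=(\tilde\Lambda_1,\dots,\tilde\Lambda_n)$ computed from $Z$. Its error and risk are
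$$\mathcal E=\sum_{i=1}^n\{\tilde\Lambda_i-\Lambda(t_i)\}^2,\qquad \mathcal R=E\,\mathcal E. \tag{2.2}$$
The associated randomization test $\varphi_{\tilde\Lambda}$ rejects for large values of $\sum_i x_i(\delta_i-\tilde\Lambda_i)$. Its critical value comes from the $2^n$ equally likely assignments with $Z$ held fixed, with randomization at the boundary.

**Remark:** Under $\beta=0$ the assignments are independent of $Z$. Hence $\varphi_{\tilde\Lambda}$ has size exactly $\alpha$ at every $(\Lambda,K)$, however poor the estimator is. By the log-rank test we mean $\varphi_{\hat\Lambda}$.

Below, $n$ is large. The letters $C$ and $c$ denote positive constants. These constants, and all order terms, depend only on $\alpha$, $h$, $p_0$ and the parameters of the class under discussion.

## 3 Deficiency Under an Unknown Baseline

### 3.1 Reduction to Estimation of the Cumulative Hazard

The first theorem turns estimators into tests and, conversely, arbitrary tests into estimators.

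**Theorem 1:** The following statements hold uniformly over $\mathcal P$.

(a) For every estimator,
$$d_n(\varphi_{\tilde\Lambda})\le \mathcal R+C\{1+\sqrt{\mathcal R}+E(\mathcal E^2)/n\}.$$

(b) For every test $\varphi$ there is an estimator, constructed from $\varphi$ alone, such that
$$\mathcal R\le\{1+o(1)\}\,d_n(\varphi)+C\log\log n$$
at every $(\Lambda,K)\in\mathcal P$ where $\varphi$ has size at most $\alpha$. This estimator has $\mathcal R\le C\log^2n$ at every $(\Lambda,K)$.

(c) The log-rank test has
$$d_n(\varphi_{\hat\Lambda})=E\,\Lambda(\max_i t_i)+O(\sqrt{\log n}).$$
Without censoring, every rank test of level $\alpha$ has $d_n\ge\{1-o(1)\}\log n$.

The test in (b) need not be linear, invariant or conditionally valid. The estimator is built from its correlations with the assignments $x_i$. These are the parameters of Chow (1961), whose stability is studied by O'Donnell and Servedio (2011). The conditional expansion behind (a) follows the approach of Albers, Bickel and van Zwet (1976). Measuring lost power near the Neyman–Pearson boundary is an idea of Bickel, Chibisov and van Zwet (1981).

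### 3.2 Effect of Spacings

Fix $A>1$ and $\gamma\ge0$. In each class below, the censoring satisfies
$$A^{-1}S(t)^\gamma\le K(t)\le A\,S(t)^\gamma. \tag{3.1}$$
Uncensored data are included when $\gamma=0$. Condition (3.1) implies $p\ge1/\{A(1+\gamma)\}$, which we take as $p_0$.

For an integer $k\ge0$ and $B>0$, the *smooth class* $\mathcal S(k,B)$ requires that $\log\Lambda'$ and its first $k$ derivatives be bounded by $B$ in absolute value on $[0,\infty)$.

For the second kind of class, let $G$ be a guessed distribution whose cumulative hazard $\Lambda_G$ is an increasing bijection of $[0,\infty)$. For $s>0$, the *tail class* $\mathcal T(s)$ requires that
$$d\Lambda_G(t)=b\{1+\rho(t)\}\,d\Lambda(t),\qquad |\rho(t)|\le A\,S(t)^s, \tag{3.2}$$
for some unknown $b>0$ and unknown function $\rho$. The subclass with $b=1$ is $\mathcal T_1(s)$. Conditions of this kind are standard in extreme value theory (Hall and Welsh, 1984). For example, a mixture of exponentials with rates $\lambda_1<\lambda_2$ satisfies (3.2) with $G$ exponential, $s=\lambda_2/\lambda_1-1$ and a suitable $A$.

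For a class $\mathcal C$, put $d_n^*(\mathcal C)=\inf_\varphi\sup_{\mathcal C}d_n(\varphi)$. The infimum is over all tests with size at most $\alpha$ throughout $\mathcal C$.

**Theorem 2:** Under (3.1), the log-rank test has deficiency $(\log n)/(1+\gamma)+O(\sqrt{\log n})$. Moreover,
$$d_n^*\{\mathcal S(k,B)\}\sim\frac{\log n}{1+\gamma},\qquad d_n^*\{\mathcal T(s)\}\sim d_n^*\{\mathcal T_1(s)\}\sim\frac{\log n}{1+\gamma+2s}.$$

On the smooth class, spacings give no minimax gain at the leading order. On the tail class, they recover exactly the fraction $2s/(1+\gamma+2s)$ of what the log-rank test loses.

### 3.3 An Adaptive Test

We now construct a test that needs no knowledge of $s$, $\gamma$, $A$ or $b$, and that is protected against a wrong guess $G$. It attaches a fitted tail to a nonparametric estimate, as is done for extrapolation by Gelber, Goldhirsch and Cole (1993). The point of attachment is chosen by a criterion of the type of Mallows (1973).

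Let $J=\lceil\log\log n\rceil$ and $\tau_j=j(1+\log n)/J$ for $j=0,\dots,J$.

1. Use the first $\lfloor n/\log n\rfloor$ subjects, in their original labelling, as a pilot sample. For $j=1,\dots,J$, find the first times at which its Nelson–Aalen estimator reaches $\tau_j$ and $\tau_j+1$. Let $g_j$ be the affine function of $\Lambda_G$ that agrees with that estimator at these two times. Set $g_j=0$ if two distinct such times do not exist. Up to $J$ further real-valued functions $g_m$, such as parametric fits, may be computed from the pooled pilot data. We call all the $g_m$ *pilots*.

2. Let $\hat\Lambda_i$ be the Nelson–Aalen values computed from the remaining subjects. Choose $m$ and $j\in\{0,\dots,J\}$ to minimize
$$\sum_{i:\hat\Lambda_i>\tau_j}\{g_m(t_i)-\hat\Lambda_i\}^2+2\min\{\tau_j,\max_i\hat\Lambda_i\}. \tag{3.3}$$
For these subjects, set $\tilde\Lambda_i=g_m(t_i)$ if $\hat\Lambda_i>\tau_j$, and $\tilde\Lambda_i=\hat\Lambda_i$ otherwise.

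3. Give the pilot subjects their Nelson–Aalen values from the full sample. Let $\varphi^{\rm ad}$ be the resulting randomization test.

For an independent observed time $t$, define
$$B_m(\tau)=n\,E\big[\{g_m(t)-\Lambda(t)\}^2\,1\{\Lambda(t)>\tau\}\mid\text{pilot sample}\big].$$

**Theorem 3:** Uniformly over $\mathcal P$, over the choice of additional pilots and over $\tau\ge0$,
$$d_n(\varphi^{\rm ad})\le E\min\Big\{E\Lambda(\max_i t_i),\ \tau+\min_mB_m(\tau)\Big\}+o(\log n). \tag{3.4}$$
In particular:

(a) $d_n(\varphi^{\rm ad})\le d_n(\varphi_{\hat\Lambda})+o(\log n)$ uniformly over $\mathcal P$.

(b) For every $s$, $\gamma$ and $A$, $\ \sup_{\mathcal T(s)}d_n(\varphi^{\rm ad})\le\{1+o(1)\}(\log n)/(1+\gamma+2s)$.

(c) If, at a given $(\Lambda,K)$, some pilot satisfies $\|g_m-\Lambda\|_4^2=O_p(n^{-1}\log n)$, where the norm is taken under the law of $t_1$, then $d_n(\varphi^{\rm ad})=o(\log n)$ there.

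Part (c) covers a Weibull baseline with root-$n$ consistent parameter estimates. In that case $g_m=c_1\Lambda^{c_2}$, where both constants are $1+O_p(\sqrt{(\log n)/n})$, and so $|g_m-\Lambda|\le O_p(\sqrt{(\log n)/n})(1+\Lambda^2)$.

## 4 Polya Tree Priors

In this section the subjects are indexed in order of time. Put $t_0=0$, $\delta_0=0$, $n_k=n-k+1$ and $D_k=\Lambda_G(t_k)-\Lambda_G(t_{k-1})$. For a Polya tree centered at $G$ and split at the observed times, equation (3.4) of Huang and Ghosh (2018) is
$$L(\beta)=\prod_{k=1}^n e^{\beta\delta_kx_k}\,\frac{\Gamma(\sigma_ke^{-D_k}+W_k)}{\Gamma(\sigma_k+W_k+\delta_{k-1})},\qquad W_k=\sum_{j\ge k}e^{\beta x_j}. \tag{4.1}$$
Here $\sigma_k$ is the sum of the two Beta parameters at the $k$th split. With $\psi$ the digamma function, the score at $\beta=0$ is $\sum_ix_i(\delta_i-\Lambda_i^{PT})$, where
$$\Lambda_i^{PT}=\sum_{k\le i}\big\{\psi(\sigma_k+n_k+\delta_{k-1})-\psi(\sigma_ke^{-D_k}+n_k)\big\}. \tag{4.2}$$

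**Theorem 4:** (a) Let $\sigma_k=(n/n_k)^{2s/(1+\gamma)}$. Uniformly over $\mathcal T_1(s)$, the randomization test based on (4.2) satisfies
$$d_n\le\frac{\log n}{1+\gamma+2s}+O(\sqrt{\log n}).$$
It is therefore asymptotically minimax on that class.

(b) Let $\sigma_k=ck^2$, and code the treatment as $0$ or $1$. Suppose that there is no censoring, the true coefficient is $\beta_0$, and $\Lambda_G=b\Lambda$. Give $\beta$ a positive continuous prior density on a compact interval containing $\beta_0-\log b$. Then the posterior based on (4.1) concentrates at $\beta_0-\log b$ in probability.

Quadratic growth is the choice made by Huang and Ghosh, and it is customary for dyadic trees. A tree split at the data has depth $n$, however, so this choice gives the guess a weight of order $n^2$ against $n$ observations. The parameters in (a) let the guess dominate only in the tail.

## 5 Discussion

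The spacings do carry usable information when the baseline is unknown. The amount is at most of order $\log n$ events, so first-order efficiency is unchanged. It also depends on long follow-up. If $\Lambda(C_i)$ is bounded, Theorem 1(a) and Lemma 1 below show that the log-rank test has bounded deficiency.

The deficiency results concern one-sided tests of $\beta=0$ with fair-coin assignment and common censoring. They do not cover general covariates or the estimation of a nonzero $\beta$. The remainder in Theorem 3 decreases slowly, and no claim is made about the adaptive test in samples of moderate size. Theorem 1 places no restriction on the continuous baseline, so it can be used for other classes once their estimation risk is known.

## Appendix

Put $\ell=\log n$, $y_i=\Lambda(t_i)$, $y_{\max}=\max_iy_i$ and $H(y)=\Pr(y_1\ge y)$. Since $\Lambda(T_i)$ is standard exponential,
$$H(y+y')\le e^{-y'}H(y)\qquad(y,y'\ge0).$$
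Let $y_*=\sup\{y:nH(y)\ge1\}$, so that $y_*\le\ell$. We have $nH(y)\ge e^{y_*-y}$ for $y\le y_*$, and the reverse inequality for $y>y_*$. It follows that $E|y_{\max}-y_*|\le2$.

### A.1 The Error of the Nelson–Aalen Estimator

On the $y$ scale, let $N(y)$ count events and let $Y(y)=\#\{i:y_i\ge y\}$. Let $M=N-\int Y\,dy=\sum_iM_i$ be the counting process martingale (Andersen et al., 1993). We read $1/Y$ as zero when $Y=0$. Define
$$\eta(y)=\int_0^y\frac{dM}{Y},\qquad \eta_i=\eta(y_i)=\hat\Lambda(t_i)-y_i,\qquad V(y)=\sum_{y_i\le y}\eta_i^2.$$
In norms and inner products, $\eta$ is the vector $(\eta_i)$. Doob's inequality gives $E\sup_y\eta(y)^2\le4\sum_k k^{-2}\le8$.

**Lemma 1:** (i) If $X=\int f\,dM$ with $f$ bounded and predictable, then for $y\le\infty$,
$$E\sum_iX(y_i\wedge y)^2=E\int_0^yf^2Y^2.$$
If $0\le f\le1/Y$, then also $E\{\sum_iX(y_i)^2\}^2\le C\ell^2$. In particular, $E\|\eta\|^2=Ey_{\max}$, $EV(y)\le y$ and $E\|\eta\|^4\le C\ell^2$.

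(ii) $E|V(y)-y\wedge y_*|\le C\sqrt\ell$ for $0\le y\le\infty$.

(iii) For every measurable $g$, $\ E|\sum_ig(t_i)\eta_i|\le C\{nEg(t_1)^2\}^{1/2}$.

*Proof.* (i) We have
$$\sum_iX(y_i\wedge y)^2=\int_0^yY\,d(X^2)=2\int_0^yYfX_-\,dM+\int_0^yYf^2\,dN. \tag{A.1}$$
Taking expectations gives the identity. If $0\le f\le1/Y$, the last term is at most $1+\ell$. The martingale term then has variance at most
$$4E\sum_i\delta_iX(y_i-)^2\le8E\sum_iX(y_i)^2+8\sum_kk^{-2}\le C\ell.$$

(ii) Put $m_j(y)=\int_0^{y\wedge y_*}dM_j/(nH)$ and $\xi=\sum_jm_j$. The $m_j$ are independent and centered, with
$$Em_j(y)^2\le\frac1{n^2H(y\wedge y_*)}\le\frac1n.$$
By (i), for every $y\le\infty$,
$$E\sum_i(\eta-\xi)^2(y_i\wedge y)\le\int_0^{y_*}E\Big(1-\frac Y{nH}\Big)^2+\int_{y_*}^\infty nH\le2. \tag{A.2}$$

For $y\le y_*$, separating one subject from the others gives
$$E\{Y(y+)\xi(y)^2\}\le\{n+n^2H(y)\}Em_1(y)^2\le2.$$
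With (A.2), this yields $E\{Y(y+)\eta(y)^2\}\le8$. By (A.1), $V(y)+Y(y+)\eta(y)^2$ equals $y\wedge y_{\max}+\eta(y)$ plus a martingale of variance at most $C\ell$. This proves (ii) for $y\le y_*$, and also for $y=\infty$. The remaining cases follow by monotonicity.

(iii) By (A.2) and Cauchy–Schwarz, we may replace $\eta$ by $\xi$. The diagonal sum $\sum_ig(t_i)m_i(y_i)$ satisfies the bound because $E\sum_im_i(y_i)^2\le1$.

For $i\ne j$, the kernel $g(t_i)m_j(y_i)$ has conditional mean zero given subject $i$. Given subject $j$, its conditional mean is $\int_0^{y_*}\bar g\,dM_j/(nH)$, where $\bar g(y)=E[g(t_1);y_1\ge y]$. The Hoeffding decomposition therefore bounds the second moment of the off-diagonal sum by
$$n\int_0^{y_*}\frac{\bar g^2}{H}\,dy+2nEg(t_1)^2.$$
Since $E[e^{(y_1-y)/2};y_1\ge y]\le2H(y)$, Cauchy–Schwarz gives
$$\bar g(y)^2\le2H(y)\,E[g(t_1)^2e^{-(y_1-y)/2};y_1\ge y].$$
Hence $\int\bar g^2/H\le4Eg(t_1)^2$, which completes the proof. □

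### A.2 A Conditional Normal Approximation

Let $a_i=\delta_i-y_i$ and $u=a/\|a\|$. Note that $Ea_i^2=p$. Let $\mathcal G$ be the event on which
$$\big|\|a\|^2-np\big|\le n^{2/3},\qquad\sum_i(1+y_i)^4\le Cn,$$
and
$$\sum_i\sin^2(\omega a_i)\ge cn\min(\omega^2,1)\quad\text{for all }|\omega|\le n.$$

**Lemma 2:** For suitable constants, $\Pr(\mathcal G^c)=O(n^{-2})$. Fix $Z\in\mathcal G$, a number $\epsilon\ge n^{-1/2}$ and a unit vector $v$ with $\|v-u\|\le\epsilon$. Let the $x_i$ be independent signs with means $\tanh\theta_i$, where $\sum_i\theta_i^4=O(1/n)$. Then
$$\sup_y|\Pr(v\cdot x\le y)-\Phi(y-v\cdot\theta)|\le C(\epsilon/\sqrt n+\epsilon^4). \tag{A.3}$$
If $\theta=0$ and $\mathcal N$ is standard normal, the same bound holds for $\sup_y|E(v\cdot x-y)_+-E(\mathcal N-y)_+|$.

*Proof.* The first two conditions in $\mathcal G$ have the required probability by Rosenthal's inequality. They imply the third for $|\omega|\le\omega_0$, with $\omega_0$ small, because $\sin^2y\ge y^2-y^4/3$.

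For $|\omega|\ge\omega_0$, the set $\{y:|\sin\omega(1-y)|<c'\}$ has exponential measure $O(c')$. On $\{\delta_1=1\}$, the variable $y_1$ has density at most $e^{-y}$ and mass at least $p_0$. Thus $E\sin^2(\omega a_1)\ge c$. Hoeffding's inequality on a grid of $O(n)$ points, with the Lipschitz bound $\sum|a_i|\le Cn$, gives the third condition.

For (A.3) we may assume that $\epsilon$ is small. Put $q=\sum_i(v_i^4+\theta_i^4)$, so that $1/n\le q\le C(1/n+\epsilon^4)$. The characteristic function of $v\cdot x$ is
$$f(\omega)=\prod_j\frac{\cosh(\theta_j+i\omega v_j)}{\cosh\theta_j}.$$
Let $f_0(\omega)=\exp(i\omega\,v\cdot\theta-\omega^2/2)$. Since $\tanh\zeta-\zeta=O(|\zeta|^3)$ for $|\zeta|\le1$,
$$|f(\omega)-f_0(\omega)|\le Cq(|\omega|+\omega^4)e^{-\omega^2/2}\qquad\text{for }|\omega|\le q^{-1/4}/2.$$
The term $|\omega|$ is absent when $\theta=0$.

For all $\omega$,
$$|f(\omega)|^2=\prod_j\Big\{1-\frac{\sin^2\omega v_j}{\cosh^2\theta_j}\Big\},\qquad \sum_j\sin^2\omega v_j\ge\frac12\sum_j\sin^2\omega u_j-\omega^2\epsilon^2.$$
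So $|f(\omega)|\le\exp\{-c\min(\omega^2,n)\}$ for $|\omega|\le T=c'\sqrt n/\epsilon$, if $c'$ is small.

Esseen's inequality (Feller, 1971, XVI.3) bounds the left side of (A.3) by $C\int_0^T|f-f_0|\,\omega^{-1}d\omega+C/T$. This is $O(q+1/T)$, as required. When $\theta=0$, both variables have mean zero. The identity $|y|=(2/\pi)\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ then bounds the second supremum by $C\int_0^\infty|f-f_0|\,\omega^{-2}d\omega$, which is again $O(q+1/T)$. □

We shall also need
$$E[(\eta\cdot u)^2;\mathcal G]\le C\log\ell. \tag{A.4}$$
To see this, let $y_0=3\log\ell$ and $\zeta=\sum_{y_i>y_0}u_i^2\le1$. Then $(\eta\cdot u)^2\le2V(y_0)+2\|\eta\|^2\zeta$, and $E[\zeta;\mathcal G]\le Cy_0^2e^{-y_0}$. Lemma 1(i) and Cauchy–Schwarz give (A.4).

### A.3 Proof of Theorem 1

*The likelihood ratio.* Put $\theta_i=\beta_n\delta_i-y_i\sinh\beta_n$. The likelihood ratio of $\beta_n$ to $0$ is $Q\mathcal L$, where
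$$Q=\prod_ie^{-(\cosh\beta_n-1)y_i}\cosh\theta_i,\qquad\mathcal L=\prod_i\frac{e^{\theta_ix_i}}{\cosh\theta_i}.$$
Here $Q$ is the likelihood ratio of $Z$, and $\mathcal L$ is that of $x$ given $Z$. The factors of $Q$ are independent, with mean one and variance $O(\beta_n^4)$. Hence
$$E(Q-1)^2=O(1/n),\qquad E[Q;\mathcal G^c]=O(1/n),\qquad E[Q;Q>2]=O(1/n). \tag{A.5}$$
Let $\hat h=\beta_n\|a\|$, so that $E(\hat h-h)^2=O(1/n)$. On $\mathcal G$ we have $\hat h=h+O(n^{-1/3})$, $\|\theta-\hat hu\|=O(1/n)$ and $\sum\theta_i^4=O(1/n)$.

*Power of a randomization test.* Let $v$ be the unit vector along $\delta-\tilde\Lambda$, and put $R=np\|v-u\|^2$. If $\delta=\tilde\Lambda$, take $v=-u$; the next formula is then trivial. Apply Lemma 2 under the null to locate the critical value, and then under the alternative. Since $v\cdot u=1-R/(2np)$, the conditional power on $\mathcal G$ is
$$\Phi(\hat h-z)-\frac{\kappa R}{np}+O\Big(\frac{1+\sqrt R+R^2/n}{n}\Big). \tag{A.6}$$
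Here we used $Rn^{-1/3}\le\sqrt R+R^2/n$.

*The envelope.* Let $k_0=e^{hz-h^2/2}$, so that $\kappa=hk_0\Phi'(z)/2$. Every test of size at most $\alpha$ has power at most $k_0\alpha+E(Q\mathcal L-k_0)_+$.

Given $Z$, the set $\{Q\mathcal L>k_0\}$ is a half-space with normal $\theta$. By Lemma 2, on $\mathcal G$,
$$E[(Q\mathcal L-k_0)_+\mid Z]\le\sup_y\{Q\Phi(\hat h-y)-k_0\Phi(-y)\}+C(1+Q)/n.$$
The maximizer is $\{\log(k_0/Q)+\hat h^2/2\}/\hat h$, which equals $z$ when $Q=1$ and $\hat h=h$. The supremum therefore exceeds the value at $z$ by at most $C\{(Q-1)^2+(\hat h-h)^2\}$. This follows from Taylor's theorem when $Q$ is near one, and from the crude bound $Q+k_0$ otherwise.

Taking expectations gives an upper bound for $\Pi_n^*$. The test with $v=u$ gives a matching lower bound by (A.6). Thus
$$\Pi_n^*=E[Q\Phi(\hat h-z);\mathcal G]+O(1/n)=k_0\alpha+E(Q\mathcal L-k_0)_++O(1/n). \tag{A.7}$$
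Now combine (A.5)–(A.7), using $R\le4n$ and $E[|Q-1|R;\mathcal G]\le C\{1+E[R^2;\mathcal G]/n\}$. We obtain
$$d_n(\varphi_{\tilde\Lambda})=E[R;\mathcal G]+O\big(1+E[\sqrt R+R^2/n;\mathcal G]\big). \tag{A.8}$$

*Part (a).* Let $r=\mathcal E/\|a\|^2$. We always have $\|v-u\|^2\le4r$. If $r<1$, the angle between $v$ and $u$ is acute and has squared sine at most $r$, so $\|v-u\|^2\le r+r^2$. On $\mathcal G$ it follows that $R\le C\mathcal E$ and $R\le\mathcal E+C(\sqrt{\mathcal E}+\mathcal E^2/n)$. Substitution in (A.8) proves (a).

*Part (b).* Define
$$\chi=2^{-n}\sum_{x\in\{-1,1\}^n}\varphi(Z,x)\,x,\qquad v=\chi/\|\chi\|.$$
Let $\tilde a$ be the projection of $\delta-\hat\Lambda=a-\eta$ on the span of $\chi$. Let $\tilde\Lambda$ be the point nearest to $\delta-\tilde a$ in the ball of radius $\ell$ about the vector $\hat\Lambda$. This estimator depends only on $\varphi$ and $Z$. It satisfies $\mathcal E\le(\ell+\|\eta\|)^2$, so $\mathcal R\le C\ell^2$ always.

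Let $\varphi^*=1\{Q\mathcal L>k_0\}$ and
$$\Delta=E[(Q\mathcal L-k_0)(\varphi^*-\varphi)\mid Z].$$
The integrand is nonnegative. If $\varphi$ has size at most $\alpha$, then (A.7) gives
$$E(np\Delta/\kappa)\le d_n(\varphi)+C. \tag{A.9}$$

Fix $Z\in\mathcal G$ with $|Q-1|\le n^{-1/4}$ and $\Delta\le\ell^3/n$. Until (A.10), expectations are conditional on $Z$. Put $U=\theta\cdot x/\|\theta\|$. Then
$$Q\mathcal L-k_0=k_0\big(e^{\|\theta\|(U-z')}-1\big)\quad\text{for some }z'=z+o(1).$$
Let $\varphi'$ equal $\varphi$ when $|U-z'|\le1/\ell$, and $\varphi^*$ elsewhere. The last display implies
$$E|\varphi-\varphi'|\le C\ell\Delta,\qquad\Delta':=E\{(U-z')(\varphi^*-\varphi')\}\le\{1+o(1)\}\frac{\Delta}{k_0h}.$$

Let $w$ be any unit vector orthogonal to $\theta$. For $n^{-1/2}\le\lambda\le1$,
$$\begin{aligned}\lambda E\{(w\cdot x)\varphi'\}&\le\Delta'+E(U+\lambda\,w\cdot x-z')_+-E(U-z')_+\\&\le\Delta'+\tfrac12\Phi'(z')\lambda^2+C(\lambda/\sqrt n+\lambda^4).\end{aligned}$$
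The first step uses $0\le\varphi'\le1$. The second uses the last assertion of Lemma 2, together with $\frac{d}{d\sigma}E(\sigma\mathcal N-z')_+=\Phi'(z'/\sigma)$.

Take $\lambda=\{2\Delta'/\Phi'(z')\}^{1/2}+n^{-1/2}$. By Hölder's inequality, $|E\{(w\cdot x)(\varphi-\varphi')\}|\le C(\ell\Delta)^{3/4}=o(n^{-1/2})$. Hence
$$w\cdot\chi\le\{2\Phi'(z')\Delta'\}^{1/2}+Cn^{-1/2}.$$
Also $E|\varphi-\varphi^*|=o(1)$, so the component of $\chi$ along $\theta$ is $E(U\varphi)=\Phi'(z)+o(1)$. Dividing the orthogonal component by this one gives
$$\|v-u\|\le\{1+o(1)\}(\Delta/\kappa)^{1/2}+Cn^{-1/2}. \tag{A.10}$$

Suppose in addition that $\|\eta\|\le\ell$. Then the ball contains the true vector $(y_i)$, so projection onto it cannot increase the error. Therefore
$$\mathcal E\le\|a-(a\cdot v)v\|^2+(\eta\cdot v)^2\le\{1+o(1)\}\frac{np\Delta}{\kappa}+C\log\ell+2(\eta\cdot u)^2.$$
In squaring (A.10) we used $(b_1+b_2)^2\le(1+1/\log\ell)b_1^2+(1+\log\ell)b_2^2$.

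Three cases remain.

- If $\|\eta\|\le\ell$ and $\Delta>\ell^3/n$, then $\mathcal E\le4\ell^2\le np\Delta/\kappa$.
- The event that $\|\eta\|\le\ell$ while $Z\notin\mathcal G$ or $|Q-1|>n^{-1/4}$ contributes $O(\ell^2/\sqrt n)$ to the risk.
- The event $\|\eta\|>\ell$ contributes at most $4E\|\eta\|^4/\ell^2=O(1)$.

Together with (A.4) and (A.9), this proves (b).

*Part (c).* For the log-rank test, $v$ is parallel to $a-\eta$. Hence
$$\|a\|^2\|v-u\|^2\ge\|a-(a\cdot v)v\|^2=\|\eta\|^2-(\eta\cdot v)^2.$$
Also $|\eta\cdot v|\le|\eta\cdot u|+2\|\eta\|^2/\|a\|$. Lemma 1(i) and (A.4) give $E[R;\mathcal G]\ge Ey_{\max}-C\log\ell$. The first assertion follows from (A.8) and part (a).

For a rank test without censoring, the estimator built in (b) assigns a fixed number to each order statistic. Its risk is thus at least the sum of the variances of the exponential order statistics, which is $\sum_{k\le n}1/k$. The second assertion follows from (b). □

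### A.4 Proof of Theorem 2

Under (3.1),
$$A^{-1}e^{-(1+\gamma)y}\le H(y)\le Ae^{-(1+\gamma)y}. \tag{A.11}$$
Thus $Ey_{\max}=\ell/(1+\gamma)+O(1)$. Theorem 1(c) gives the statement about the log-rank test, and hence the upper bound for $\mathcal S(k,B)$. The upper bound for the tail classes is Theorem 3(b), proved below.

For the lower bounds it suffices to treat $\mathcal S(k,B)$ and $\mathcal T_1(s)$. In the second case, transform time so that $\Lambda_G(t)=t$. Choose $0<q_1<q_2<1/(1+\gamma)$, with $q_2=1/(1+\gamma+2s)$ for $\mathcal T_1(s)$.

Fix a small $\epsilon>0$. Consider the cells $I_j=[j\epsilon,(j+1)\epsilon]$ contained in $[0,q_1\ell]$. Let $f_j$ be translates of a smooth function, supported in $I_j$, with $0\le f_j\le1$ and $\mu=\int f_j\ge\epsilon(1-\epsilon)$. Take $K(t)=e^{-\gamma t}$, and put a prior on the baseline by
$$\Lambda'(t)=\exp\Big\{\sum_j\xi_jf_j(t)\Big\},\qquad\xi_j\ \text{independent}\ N(0,1/\nu_n),\qquad\nu_n=n^{1-(1+\gamma)q_2}.$$

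Except with prior probability $o(\ell^{-2})$, all $|\xi_j|\le\ell\nu_n^{-1/2}$. On this event, $\Lambda(t)-t$ and $\log\Lambda'$, with any fixed number of derivatives of the latter, tend to zero uniformly. So $(\Lambda,K)$ satisfies (3.1) and belongs to $\mathcal S(k,B)$. In the tail case, $|1/\Lambda'-1|\le2\ell n^{-sq_2}$, and this difference vanishes outside $[0,q_1\ell]$. On that interval $S^s\ge\{1-o(1)\}n^{-sq_1}$, so $(\Lambda,K)\in\mathcal T_1(s)$.

By Theorem 1(b), it remains to bound from below the Bayes risk
$$E\sum_i\operatorname{Var}\{\Lambda(t_i)\mid Z\},$$
where expectations now include the prior. Let $r_j=\#\{i:t_i\ge j\epsilon\}$. Given $Z$, the $\xi_j$ are independent. The negative second derivative of the log posterior density of $\xi_j$ is at most $\nu_n+r_j\mu e^{|\xi_j|}$. The increment $\Lambda(I_j)=\int_{I_j}e^{\xi_jf_j}$ has derivative at least $\mu e^{-|\xi_j|}$ in $\xi_j$. Integration by parts and Cauchy–Schwarz give
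$$\operatorname{Var}\{\Lambda(I_j)\mid Z\}\ge\frac{\mu^2\{E(e^{-|\xi_j|}\mid Z)\}^2}{\nu_n+r_j\mu\,E(e^{|\xi_j|}\mid Z)}.$$

Both conditional expectations tend to one in $L^1$, uniformly in $j$. Chebyshev's inequality shows that $r_j/\{ne^{-(1+\gamma)j\epsilon}\}\to1$ in probability, also uniformly in $j$. Since $q_1<q_2$, we have $\nu_n/r_j\to0$ in the same sense.

For $r_{j+1}$ subjects, $\Lambda(t_i)$ contains the whole increment $\Lambda(I_j)$. By posterior independence, the Bayes risk is at least
$$\sum_jE\big[r_{j+1}\operatorname{Var}\{\Lambda(I_j)\mid Z\}\big]\ge\{1-o(1)\}\,e^{-(1+\gamma)\epsilon}(1-\epsilon)\,q_1\ell.$$
Let $\epsilon\downarrow0$ and $q_1\uparrow q_2$. For the smooth class, also let $q_2\uparrow1/(1+\gamma)$. □

### A.5 Proof of Theorem 3

By exchangeability and Lemma 1(i), the pilot subjects contribute $O(1)$ to the risk, and their total error has second moment $O(\ell^2)$. For the other subjects, condition on the pilot sample. Apply the notation of Section A.1 to these subjects, keeping $\ell=\log n$.

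The candidate $j=J$ is the Nelson–Aalen estimator, and its criterion (3.3) is at most $2(1+\ell)$. The selected candidate therefore satisfies
$$\mathcal E\le4(1+\ell)+2\|\eta\|^2,\qquad E\mathcal E^2\le C\ell^2. \tag{A.12}$$
By Theorem 1(a), it suffices to prove (3.4) with the risk in place of the deficiency. By (A.12), events of vanishing probability contribute $o(\ell)$ to the risk.

First, for every measurable $g$,
$$\Pr\Big\{\sum_ig(t_i)^2\le20\ell,\ \Big|\sum_ig(t_i)\eta_i\Big|>\ell^{7/8}\Big\}\le C\ell^{-1/4}. \tag{A.13}$$
Indeed, we may replace $g$ by $g1\{g^2\le20\ell\}$. Let $\mu=E\sum g(t_i)^2$. If $\mu>\ell^{5/4}$, Chebyshev's inequality bounds the probability of the first condition by $80\ell/\mu$. Otherwise, Lemma 1(iii) and Markov's inequality bound the probability of the second.

Apply (A.13) to each function $(g_m-\Lambda)1\{\Lambda>\tau_j+\ell^{3/4}\}$. Apply Lemma 1(ii) at $\infty$ and at the nonnegative points among $\tau_j\pm\ell^{3/4}$. With probability $1-O(J^2\ell^{-1/4})$, all of the following hold:

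- none of the events in (A.13) occurs;
- $|V(y)-y\wedge y_*|\le\ell^{3/4}$ at all these points;
- $\sup|\eta|\le\ell^{3/4}$ and $|\max_i\hat\Lambda_i-y_*|\le\ell^{3/4}$.

Work on this event. For a candidate $(m,j)$, let $I=\{i:\hat\Lambda_i>\tau_j\}$, and let $\mathcal E_{mj}$ be its error. Expanding the square shows that (3.3) equals
$$\|\eta\|^2+\mathcal E_{mj}-2\sum_{i\in I}\{g_m(t_i)-y_i\}\eta_i+2\Big[\min\{\tau_j,\max_i\hat\Lambda_i\}-\sum_{i\notin I}\eta_i^2\Big].$$
The set $I$ lies between $\{i:y_i>\tau_j+\ell^{3/4}\}$ and $\{i:y_i>\tau_j-\ell^{3/4}\}$. Hence the bracket is $O(\ell^{3/4})$, and so is the sum of $\eta_i^2$ over the difference of these two sets. If $\mathcal E_{mj}\le20\ell$, then (A.13) and Cauchy–Schwarz show that the cross term is $O(\ell^{7/8})$.

By (A.12), the selected candidate has error at most $20\ell$, and therefore so does the best candidate. It follows that
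$$\mathcal E\le\min_{m,j}\mathcal E_{mj}+O(\ell^{7/8}).$$
The candidate $j=J$ gives the first bound in (3.4). For the second, take the smallest $\tau_j\ge\tau+\ell^{3/4}$. If there is none, the first bound already suffices. Otherwise,
$$\mathcal E_{mj}\le\tau+o(\ell)+\sum_{y_i>\tau}\{g_m(t_i)-y_i\}^2.$$
The last sum has conditional expectation at most $B_m(\tau)$. This proves (3.4).

Part (a) follows from Theorem 1(c). For (c), take $\tau=\sqrt\ell$ and note that $B_m(\tau)\le n\|g_m-\Lambda\|_4^2\,e^{-\tau/2}\to0$ in probability.

For (b), let $\tau_j$ be the first grid point above $\ell/(1+\gamma+2s)$, and put $\omega=\ell\{nH(\tau_j)\}^{-1/2}$. By (A.11), $\omega\to0$ and $e^{-s\tau_j}\le C\omega$.

Let $n'$ be the size of the pilot sample, and $\eta'$ its Nelson–Aalen error. For a binomial variable $Y$, we have $E(1/Y)\le2/EY$ under our convention at zero. Doob's inequality then gives
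$$E\sup_{y\le\tau_j+3}\eta'(y)^2\le\frac{8}{n'H(\tau_j+3)}\le\frac{C\omega^2}{\ell}.$$
So, with probability tending to one uniformly over the class, some pilot subject is at risk at level $\tau_j+3$ and $|\eta'|\le\omega$ up to that level. The two times defining $g_j$ then have $\Lambda$-values $\tau_j+O(\omega)$ and $\tau_j+1+O(\omega)$, and $g_j-\Lambda=O(\omega)$ at both.

Integrating (3.2) gives an affine function $g$ of $\Lambda_G$ with $|g-\Lambda|\le(A/s)e^{-s\Lambda}$. The difference $g_j-g$ is affine in $g$ and is $O(\omega)$ at those two times. Consequently,
$$|g_j-\Lambda|\le C\omega(1+\Lambda-\tau_j)\quad\text{on }\{\Lambda\ge\tau_j\}.$$
With $\tau=\tau_j+\sqrt\ell$, we get $B_j(\tau)\le C\omega^2\ell\,nH(\tau)\le C\ell^3e^{-\sqrt\ell}\to0$. Since $\tau=\ell/(1+\gamma+2s)+o(\ell)$, (3.4) proves (b). □

### A.6 Proof of Theorem 4

*Part (a).* Index the subjects in order of time, with $y_0=0$. Put
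$$\nu=\frac{2s}{1+\gamma},\quad n_*=n^{\nu/(1+\nu)},\quad f_k=\frac1{\sigma_k+n_k},\quad w_k=\sigma_kf_k,\quad D_k^0=y_k-y_{k-1}.$$
Then $\sigma_k/n_k=(n_*/n_k)^{1+\nu}$. Given the past, $n_kD_k^0$ is stochastically smaller than a standard exponential variable.

By (A.11), the variables $(1+\gamma)y_k$ can be coupled to within $\log A$ of standard exponential order statistics. If $k_*$ is the last index with $n_k\ge n_*$, this gives
$$\|e^{-sy_{k-1}}\|_4\le C(n_k/n)^{\nu/2},\qquad Ey_{k_*}\le\frac{\ell}{1+\gamma+2s}+C. \tag{A.14}$$

The $k$th summand of (4.2) is $\delta_{k-1}f_k+q_k(D_k)$, where
$$q_k(D)=\psi(\sigma_k+n_k)-\psi(\sigma_ke^{-D}+n_k).$$
From $1/y\le\psi'(y)\le1/y+1/y^2$ we obtain
$$0\le q_k'(D)\le2w_k,\qquad|q_k(D)-w_kD|\le D^2+D/n_k.$$
Also $|f_{k+1}-f_k|\le C/n_k^2$.

Let $X=\int f\,dM$, where $f=f_k$ on $(y_{k-1},y_k]$. Since $n_kf_k=1-w_k$,
$$\Lambda_i^{PT}-y_i=X(y_i)+O(1/n_i)+\sum_{k\le i}\{q_k(D_k^0)-w_kD_k^0\}+\sum_{k\le i}\{q_k(D_k)-q_k(D_k^0)\}.$$
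The first sum has $L^4$ norm $O(1/n_i)$. For the second, (3.2) with $b=1$ gives $|D_k-D_k^0|\le Ae^{-sy_{k-1}}D_k^0$. By (A.14), its $L^4$ norm is at most
$$C\sum_{k\le i}\frac{w_k}{n_k}\Big(\frac{n_k}n\Big)^{\nu/2}\le Cn_*^{-1/2}\min\{1,(n_*/n_i)^{1+\nu/2}\}.$$
The squares of these bounds have a bounded sum over $i$. So the error vector differs from $(X(y_i))$ by a vector whose norm has bounded fourth moment.

By Lemma 1(i),
$$E\sum_iX(y_i)^2=E\sum_k(1-w_k)^2D_k^0\le Ey_{k_*}+\sum_{n_k<n_*}\frac{(n_k/n_*)^{2+2\nu}}{n_k}\le\frac\ell{1+\gamma+2s}+C.$$
Thus $\mathcal R\le\ell/(1+\gamma+2s)+O(\sqrt\ell)$. The same lemma gives $E\mathcal E^2=O(\ell^2)$, and Theorem 1(a) completes the proof.

*Part (b).* Probabilities are now under $\beta_0$, and all bounds are uniform in $\beta$ on the compact interval. From (4.1),
$$(\log L)'(\beta)=\sum_ix_i-\sum_kW_k'\tilde D_k,$$
where
$$\tilde D_k=\frac{\delta_{k-1}}{\sigma_k+W_k}+\int_0^{D_k}\sigma_ke^{-y}\,\psi'(\sigma_ke^{-y}+W_k)\,dy.$$
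Here $W_k$ is comparable to $n_k$, and $0\le W_k'\le Cn_k$. Each $n_kD_k$ is stochastically bounded by a fixed multiple of an exponential variable. Hence $E(n_kD_k)\le C$ and $\sum_kED_k^2\le C$, so $\max_kD_k=O_p(1)$.

For $k\ge n^{3/4}$ we have $n_k/\sigma_k=O(n^{-1/2})$, and the integrand is uniformly $1+o_p(1)$. For $k<n^{3/4}$ we have $n_k\tilde D_k\le C(1+n_kD_k)$. Therefore $\sum_kn_k|\tilde D_k-D_k|=o_p(n)$.

Since $\sum_kW_k'D_k=e^\beta\sum_ix_i\Lambda_G(t_i)$, the law of large numbers gives
$$n^{-1}(\log L)'(\beta)\to\tfrac12\big(1-be^{\beta-\beta_0}\big)$$
uniformly in probability. Up to a term free of $\beta$, the function $n^{-1}\log L$ thus converges uniformly to a strictly concave function with maximum at $\beta_0-\log b$. The prior density is bounded above and away from zero, so the posterior concentrates at that point. □
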